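# Locally Private $k$-Median in One Round without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-round local model of differential privacy, each user sends a single randomized message to an untrusted server. Chang, Ghazi, Kumar and Manurangsi (2021) solved Euclidean $k$-means in this model with essentially the non-private approximation ratio, assuming that all users share a random string. They left open both other objectives, such as $k$-median, and protocols without shared randomness. We settle the two questions together. For fixed $p\ge1$ and $\alpha>0$, any polynomial-time $w$-approximation for $(k,p)$-clustering yields a polynomial-time one-round protocol with no shared randomness, ratio $(1+\alpha)w$, and additive error $(k\log n)^{O(1)}\sqrt{nd}/\varepsilon$ in the total cost. The factor $\sqrt{nd}/\varepsilon$ is necessary. The result extends to constraints on the cluster sizes.

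## 1 Introduction

Local differential privacy (Kasiviswanathan et al., 2011) protects users who do not trust the party collecting their data. Its simplest protocols use one round: every device randomizes its own record, sends it, and takes no further part.

Clustering is hard to do this way in high dimension, because users must speak before anyone knows where the clusters are. Chang et al. (2021) overcame this for $k$-means. Their users apply a common Johnson–Lindenstrauss (JL) map. The server clusters the projected data and recovers each center as a noisy average. The ratio is $(1+\alpha)w$, where $w$ is that of any non-private algorithm.

This method has two restrictions, and Chang et al. asked about both. First, the average of a cluster is its best center only for squared distances. For $p$-th powers of distances, Dupré la Tour et al. (2024) gave a partial answer with ratio $(2^p+\alpha)w$. Second, the common JL map requires shared randomness. Removing shared randomness can cost a polynomial factor in the dimension in other local problems (Acharya et al., 2019). We therefore ask:

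> *Can users who share no randomness solve $k$-median in one round, with the non-private approximation ratio?*

Our starting point is the coreset method of Gu et al. (2025) for private Wasserstein barycenters. They use noisy counts on a hierarchical partition to build a private measure that preserves transport costs. They then apply a JL map, run a non-private solver, and recover support points from the transport weights. Their partition lives in the ambient space, so the error decays only as $n^{-1/d}$.

We also build a private transport coreset, but ask it to preserve only distances to measures with $k$ atoms. Each user partitions her *own* JL projection. These unrelated partitions give the server access to moments of the data at every scale, and the server recovers the coreset from the moments.

**Contributions.**

- We give a one-round protocol for $(k,p)$-clustering with ratio $(1+\alpha)w$ for every $p\ge1$, improving on $(2^p+\alpha)w$; see Theorem 5.5. It also handles capacitated and balanced clustering.
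- The protocol uses no shared randomness. To our knowledge this is new at this ratio even for $k$-means.
- The additive error has optimal dependence on $n$, $d$ and $\varepsilon$, up to powers of $\log n$; see Proposition 5.6.

Appendix A discusses earlier work and the origin of our tools.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|_s$ for the $L^s$ norm of a random variable. The unit ball of $\mathbb R^d$ is $\mathbb B$, and $\bar v=(1,v)$. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^{d+t}$. Data sets and coresets are finitely supported probability measures.

Put $K=k\log_2 n$. The degree of $\mathrm{poly}(\cdot)$ may depend on $p$ and on the accuracy parameter ($\alpha$ or $\gamma$), and on nothing else. Constants in $O(\cdot)$ and $\lesssim$ depend only on their subscripts. Running times assume exact real arithmetic, sampling and eigendecomposition.

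**Definition 1 (One-round protocol).** A one-round $\varepsilon$-locally private protocol *without shared randomness* consists of a server algorithm and a randomizer $\mathcal R$ satisfying
$$\Pr[\mathcal R(x)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal R(x')\in\mathcal S]\qquad\text{for all }x,x',\mathcal S .$$
User $i$ sends $\mathcal R(x_i)$. All parties use independent coins.

**Definition 2 (Wasserstein distance).** $W_p(\mu,\nu)$ is the minimum of $\big\||X-Y|\big\|_p$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.

## 3 Problem statement

User $i$ holds $x_i$, and $\mu=\frac1n\sum_i\delta_{x_i}$. From now on costs are averages. Multiplying by $n$ gives the normalization of the abstract.

**Assumption 1.** All $x_i$ lie in $\mathbb B$, and $k\ge2$, $n\ge\max(d,4)$, $0<\varepsilon\le1$.

If $n<d$, placing every center at the origin already meets our error bound.

**Definition 3 (Clustering).** Fix a nonempty set $\mathcal W$ of probability vectors in $\mathbb R^k$. A measure $\nu=\sum_j\beta_j\delta_{z_j}$ is *feasible* if $\beta\in\mathcal W$. Let $\mathsf{OPT}_{\mathcal W}$ be the infimum of $W_p^p(\mu,\nu)$ over feasible $\nu$. A *$(w,\Gamma)$-approximation* is a feasible $\nu$ with
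$$W_p^p(\mu,\nu)\le w\cdot\mathsf{OPT}_{\mathcal W}+\Gamma .$$

The minimum of $W_p^p(\mu,\nu)$ over all $\nu$ supported on a set $Z$ is
$$\mathrm{cost}_\mu(Z)=\int\mathrm{dist}(x,Z)^p\,d\mu(x).$$
So the full simplex $\mathcal W$ gives ordinary $(k,p)$-clustering, whose optimum we call $\mathsf{OPT}$. The cases $p=1,2$ are $k$-median and $k$-means. Other choices of $\mathcal W$ impose capacities or balance, with fractional assignments. Projecting centers from $\mathbb R^{d+t}$ onto $\mathbb B$ never increases their distances to the data.

**Definition 4 (Coreset).** For a finite set $Z$, let
$$d_Z(x,x')=\max_{z\in Z}\big||x-z|-|x'-z|\big|\ \le\ |x-x'|,$$
and let $W_p^Z$ be the Wasserstein distance for this pseudometric. A measure $\mu'$ on $\mathbb R^{d+t}$ is an *$E$-coreset* of $\mu$ if $W_p^Z(\mu,\mu')\le E$ for every set $Z\subset\mathbb R^{d+t}$ of at most $k$ points.

Gluing couplings and applying Minkowski's inequality gives the following.

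**Proposition 3.1.** If $\mu'$ is an $E$-coreset of $\mu$, then $|W_p(\mu',\nu)-W_p(\mu,\nu)|\le E$ for every $\nu$ with at most $k$ atoms.

## 4 A moment approach at a single scale

We first treat data near the unit sphere, accessed only through moments. Fix $\gamma\le1/10$ with $1/\gamma$ an integer. Let $h$ be the least even integer that is at least $\max(p,\log_2k)$, and put
$$t=h/\gamma^2,\qquad q=2t+1,\qquad J=2q .$$
Note that $2^J=\mathrm{poly}(k)$.

**Definition 5 (Moment oracle).** Let $v\sim\lambda$. An $\eta$-accurate oracle for $\lambda$ answers two kinds of queries.

- A *matrix query* returns a symmetric matrix within $\eta$ of $\mathbb E\,vv^\top$ in operator norm.
- A *tensor query* specifies $T\in(\mathbb R^{d+1})^{\otimes j}$ with $j\le J$ and $|T|\le1$. It returns $\langle T,\mathbb E\,\bar v^{\otimes j}\rangle$ within $\eta$. The tensor is given by an efficient procedure for evaluating $\langle T,u_1\otimes\dots\otimes u_j\rangle$.

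The moment tensor of order $q$ has too many entries to query one by one. It can, however, be compressed one factor at a time.

**Lemma 4.1.** Let $\theta\in(0,1)$, let $\lambda$ be supported in the unit ball of $\mathbb R^D$ with $D\le\lceil1/\theta\rceil$, and put $r=\lceil12q^22^q/\theta^2\rceil$. With $r^{O(1)}$ time and tensor queries of accuracy $r^{-3}$, one can compute a representation of a tensor $\tilde\Psi$ such that
$$|\tilde\Psi-\Psi|\le\theta,\qquad\text{where }\Psi=\mathbb E\,\bar v^{\otimes q}.$$
Contracting the first $2t$ indices of $\tilde\Psi$ with $t$ given matrices takes time $r^{O(1)}$.

Next we turn moments into points. For $s\in\{\pm1\}^D$ and $|v|\le1$, define
$$L_s(v)=\tfrac12(1+\langle s,v\rangle)^2+\tfrac12(1-|v|^2)=1+\sum_as_av_a+\sum_{a<b}s_as_bv_av_b .$$
For a sign matrix $S$ with rows $s_1,\dots,s_t$, put $L_S=\prod_aL_{s_a}$. This weight is nonnegative, and its mean over a uniform $S$ is one. Define
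$$\Phi(S)=(\Phi_0(S),\Phi_1(S))=\mathbb E_{v\sim\lambda}\big[L_S(v)\,(1,v)\big],\qquad Y(S)=\Phi_1(S)/\Phi_0(S),$$
with $Y(S)=0$ if $\Phi_0(S)=0$. Thus $Y(S)$ is a weighted average of the data. Replacing $v$ by $Y(S)$ may move it far, but the move is small in each fixed direction.

**Lemma 4.2.** Let $\pi$ be the law of $(v,S)$ with density $L_S(v)$ relative to $\lambda\otimes\mathrm{uniform}$. Under $\pi$, every unit vector $u$ satisfies $\|\langle v-Y(S),u\rangle\|_h\lesssim\gamma$.

Write $L_s(v)=\bar v^\top A(s)\bar v$. Here $A(s)_{00}=1$, $A(s)_{ab}=s_as_b$ for $0\le a<b\le D$ with $s_0=1$, and all other entries vanish. Then $\Phi(S)$ is the contraction of $\Psi$ with $A(s_1),\dots,A(s_t)$. Let $\tilde\Phi(S)$ be the same contraction of $\tilde\Psi$.

> **Algorithm 1: MomentCoreset** (failure probability $\xi$)
>
> 1. Put $\theta=\xi(\gamma/2)^h$, $D=\min(d,\lceil1/\theta\rceil)$ and $M=\lceil3^t/\theta^2\rceil$.
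> 2. Make a matrix query. Let $V\cong\mathbb R^D$ be spanned by the top $D$ eigenvectors of the answer.
> 3. Apply Lemma 4.1 to the projection of $\lambda$ onto $V$.
> 4. Draw independent uniform sign matrices $S_1,\dots,S_M$.
> 5. For each $l$ with $\tilde\Phi_0(S_l)>0$, let $y_l$ be the projection of $\tilde\Phi_1(S_l)/\tilde\Phi_0(S_l)$ onto $\mathbb B$. Give it weight proportional to $\tilde\Phi_0(S_l)$. If there is no such $l$, use $\delta_0$.
> 6. Replace each atom $y$ by the uniform measure on the points $(y,\sqrt{1-|y|^2}\,\sigma)$, where $\sigma\in\{\pm t^{-1/2}\}^t$.

**Theorem 4.3.** Algorithm 1 makes $\mathrm{poly}(k/\xi)$ queries and always returns a measure with $\mathrm{poly}(k/\xi)$ atoms on the unit sphere of $\mathbb R^{d+t}$. There is $\eta=1/\mathrm{poly}(k/\xi)$ with the following property. Suppose $\lambda$ is supported on $\{1-4\gamma\le|v|\le1\}$ and all answers are $\eta$-accurate. Then, with probability at least $1-\xi$ over line 4, the output is an $O(\sqrt\gamma)$-coreset of $\lambda$.

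The proofs are in Appendices C.1–C.3.

## 5 A private coreset from independent projections

The server works in $N=\lceil\log_2n\rceil+1$ phases. Each phase reads a fresh part of the messages, so no interaction takes place. A phase begins with a set $C\subset\mathbb B$ of at most $k$ reference centers. Write $R_i=\mathrm{dist}(x_i,C)$ and $R=\mathrm{cost}_\mu(C)^{1/p}$.

**Groups.** For each phase, user $i$ draws her own matrix $\Pi_i\in\mathbb R^{d'\times d}$ with independent $\mathcal N(0,1/d')$ entries. For $0\le\ell\le\ell_{\max}=\lceil\log_2(2n/\gamma)\rceil$, partition $\mathbb R^{d'}$ into nested dyadic cubes of diameter $2^{-\ell}$, indexed by $\mathbb Z^{d'}$.

A level-$\ell$ cube $A$ is *near* for user $i$ if $\mathrm{dist}(A,\Pi_iC)\le2^{-\ell}/\gamma$. The parent of a near cube is near. Follow the cubes containing $\Pi_ix_i$ downward from level $0$.

- If the level-$0$ cube is not near, the user is *lost*.
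- If the first cube $A$ that is not near has level $\ell\ge1$, she belongs to the *shell* $(c,\ell,m)$. Here $c\in C$ minimizes $\mathrm{dist}(A,\Pi_ic)$, and $m=\lceil2^\ell\mathrm{dist}(A,\Pi_ic)\rceil\in(1/\gamma,\,2/\gamma+2]$. The radius of the shell is $\rho=(1+\gamma)(m+1)2^{-\ell}\le2/\gamma$.
- If all her cubes are near, she belongs to the *core* of the center $c$ whose projection is closest to her last cube.

Ties are broken by a fixed order. Shells and cores are called *groups*. There are at most $G=k(1+\ell_{\max}(1/\gamma+2))$ of them.

Let $\Delta_i\ge1$ be the least number such that
$$\Delta_i^{-1}|x_i-c|\le|\Pi_i(x_i-c)|\le\Delta_i|x_i-c|\qquad\text{for all }c\in C.$$
Call user $i$ *good* if $\Delta_i\le1+\gamma$, and *bad* otherwise.

**Lemma 5.1.**

1. User $i$ belongs to a group $P$ exactly when $\Pi_ix_i$ lies in a cube of a family $\mathcal A_{i,P}$. This family consists of at most $k(18/\gamma)^{d'}$ cubes of one level, and depends only on $P$, $\Pi_i$ and $C$.
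2. A user in a shell satisfies $\rho\le2\Delta_iR_i$ and $|x_i-c|\le\Delta_i\rho$. If she is good, then $(1-4\gamma)\rho\le|x_i-c|\le\rho$.
3. A user in a core satisfies $|x_i-c|\le\Delta_i/n$. A lost user satisfies $\Delta_iR_i\ge1/\gamma$ and is bad.
4. If $d'\ge8p$, then $\mathbb E[\Delta_i^{2p}\mathbf 1\{i\text{ bad}\}]\lesssim_p k\,e^{-\Omega(\gamma^2d')}$.

**Reports.** A user does not know $C$, and so does not know her group. She sends reports that the server can later restrict to any group. A report has a *type* $(\ell,\rho,j)$, consisting of a level $\ell\ge1$, one of the shell radii $\rho$ of that level, and an order $0\le j\le J$.

> **Algorithm 2: Report** (user $i$, type $(\ell,\rho,j)$)
>
> 1. Draw independently $g_1,\dots,g_j\sim\mathcal N(0,I_d)$, a uniform $U\in[0,1)^j$, and a uniform $\vartheta\in[0,2\pi)^{d'+j}$.
> 2. Define $z(x)\in\mathbb Z^j$ by $z(x)_a=\lfloor\langle g_a,x\rangle/\rho+U_a\rfloor$.
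> 3. Let $A$ be the level-$\ell$ cube of $\Pi_ix_i$, and compute $\exp(\mathrm i\langle\vartheta,(A,z(x_i))\rangle)$.
> 4. Independently replace each of its real and imaginary parts $y$ by $\pm B$, with probabilities $(1\pm y/B)/2$. Call the resulting complex number $\omega_i$.
> 5. Send $(g_1,\dots,g_j,U,\vartheta,\omega_i)$.

**Parameters.** We fix the remaining parameters in this order.

1. Take $\eta$ from Theorem 4.3 with $\xi=1/(100NG)$. Let $Q_0$ be $G$ times one more than the query bound of that theorem.
2. For each phase, a user sends $\Pi_i$ and $Q_0$ independent reports of every type. Let $Q$ be her total number of reports, and put $B=8Q/\varepsilon$.
3. Put $\eta'=2^{-J-2}\eta$. Let $\Lambda$ be the least integer with $9^Je^{-\Lambda/2}\le\eta'$, and put $H=4^{J+\Lambda}$.
4. By Lemma 5.1(4), choose $d'=O_{p,\gamma}(\log K)$ so that
$$\mathbb E[\Delta_i^{2p}\mathbf 1\{i\text{ bad}\}]\le\frac{\gamma^p\eta'}{100NH}.\tag{1}$$

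The numbers $Q$, $1/\eta'$, $H$ and $(18/\gamma)^{d'}$ are all at most $\mathrm{poly}(K)$.

For a group $P$, let $a_P$ and $b_P$ be its numbers of good and bad users divided by $n$, and put $n_P=a_P+b_P$. For a shell, let $\lambda_P$ be the empirical distribution of $v_i=(x_i-c)/\rho$ over its good users.

**Lemma 5.2.** There is $\tau=\mathrm{poly}(K)\sqrt{d/n}/\varepsilon$ such that the following holds conditionally on $C$, the matrices $\Pi_i$, and all reports already read. From one fresh report per user, the server can perform either task below with failure probability at most $1/(100Q)$.

1. For a group $P$, compute $\tilde n_P$ with $|\tilde n_P-n_P|\le\tau$.
2. For a shell $P$ and a matrix or tensor query, compute $a_P$ times the exact answer for $\lambda_P$, with error at most $\eta'a_P+Hb_P+\tau$.

The server also uses the algorithm of Mettu and Plaxton (2000). Given a weighted point set, it finds in polynomial time $k$ centers whose $\mathrm{cost}^{1/p}$ is within a factor $w_0=O_p(1)$ of optimal.

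> **Algorithm 3: Server**
>
> Start from $C=\{0\}$ and repeat the following $N$ times.
>
> 1. Compute $\tilde n_P$ for every group.
> 2. For each shell with $\tilde n_P>0$, run Algorithm 1, answering its queries by Lemma 5.2 and dividing the answers by $\tilde n_P$. Let $\mu'_P$ be the image of the output under $y\mapsto c+\rho y$. For all other groups put $\mu'_P=\delta_c$.
> 3. Let $\mu'$ be the mixture of the $\mu'_P$ with weights proportional to $\max(\tilde n_P,0)$. If all weights vanish, put $\mu'=\delta_0$.
> 4. Run Mettu–Plaxton on $\mu'$, project the centers onto $\mathbb B$, and call the result $C$.
>
> Return the last $\mu'$.

**Proposition 5.3.** Given the preceding phases, with probability at least $1-3/(100N)$ a phase produces a $(c_p\sqrt\gamma\,R+\Gamma_0^{1/p})$-coreset of $\mu$. Here $c_p$ depends only on $p$, and $\Gamma_0=\mathrm{poly}(K)\sqrt{d/n}/\varepsilon$.

Better centers give a better coreset, which in turn gives better centers. Iterating yields the following.

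**Theorem 5.4.** Fix $p\ge1$ and $\alpha\in(0,1)$. For a suitable $\gamma$, the protocol is one-round, $\varepsilon$-locally private, and uses no shared randomness. It runs in time $\mathrm{poly}(K)\,nd^2$. With probability at least $0.9$, it returns an $(\alpha\,\mathsf{OPT}^{1/p}+\Gamma^{1/p})$-coreset of $\mu$ with $\mathrm{poly}(K)$ atoms, where $\Gamma=\mathrm{poly}(K)\sqrt{d/n}/\varepsilon$.

Our main result follows by post-processing.

**Theorem 5.5.** Fix $p\ge1$ and $\alpha\in(0,1)$. Suppose the problem of Definition 3 has a non-private polynomial-time $(w,0)$-approximation algorithm for weighted inputs in arbitrary dimension. Then, for every $\xi\in(0,1)$, there is a polynomial-time one-round $\varepsilon$-locally private protocol without shared randomness that returns, with probability at least $1-\xi$, a
$$\left((1+\alpha)w,\ \ w\,(k\log n)^{O_{p,\alpha}(1)}\,\frac{\log(2/\xi)}{\varepsilon}\sqrt{\frac dn}\right)\text{-approximation}.$$

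The usual lower-bound argument for heavy hitters (Bassily and Smith, 2015) shows that the factor $\sqrt{d/n}/\varepsilon$ cannot be improved.

**Proposition 5.6.** Let $k=2$, and let $n\ge d$ with $d$ sufficiently large. Suppose a one-round $\varepsilon$-locally private protocol returns a $(w,\Gamma)$-approximation for $(k,p)$-clustering with probability $0.9$ on every input. Then $\Gamma\gtrsim_p\min(1,\sqrt{d/n}/\varepsilon)$. This holds for every finite $w$, even with shared randomness.

The proofs are in Appendices C.4–C.9.

## 6 Conclusion

For every fixed power $p$, one locally private round attains the non-private clustering ratio up to a factor $1+\alpha$, without shared randomness. The result is theoretical: the exponent of $k\log n$ is large, and each message contains $d\cdot\mathrm{poly}(K)$ real numbers. Our additive error is a product of $k^{O(1)}$ and $\sqrt d$, as in Theorem 1 of Chang et al. (2021). We do not obtain the finer form $k^{O(1)}+k\sqrt d$ that Dupré la Tour et al. (2024) state for protocols with shared randomness. We also do not address the shuffle model.

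## A Related work

**Private clustering.** Interactive local protocols were given by Nissim and Stemmer (2018), Kaplan and Stemmer (2018) and Stemmer (2020). The last of these also treats $k$-median with a constant ratio. Ghazi et al. (2020) reached ratio $(1+\alpha)w$ with a trusted curator. Chang et al. (2021) and Chaturvedi et al. (2022) reached it for local $k$-means. The closest result to ours is the one-round ratio $(2^p+\alpha)w$ of Dupré la Tour et al. (2024), which uses a common random projection.

Assuming one-way functions, Ghazi et al. (2026) rule out efficient private Euclidean $k$-means coresets at accuracy $\Theta(1/d^2)$. Our accuracy is a fixed constant.

**Tools.** The transport-coreset viewpoint comes from Gu et al. (2025), who build on He et al. (2023) and Izzo et al. (2021). Chang et al. also analyze their trees by transport. Shells around reference centers go back to Chen (2009). Sohler and Woodruff (2018) store residual length in an extra coordinate. Our reports are a variant of the frequency oracle of Bassily and Smith (2015).

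Lemma 4.1 is a tensor-train construction (Oseledets, 2011), as used in quantum tomography (Cramer et al., 2010; Bakshi et al., 2025). Liu and Li (2022) and Diakonikolas and Kane (2024) compress moments of finite mixtures in this way. Here a trace bound takes the place of a bound on the number of components. Reweighting by squares of random linear forms appears in Barak et al. (2015), and the estimator in the proof of Lemma 4.2 resembles a classical shadow (Huang et al., 2020).

## B Additional lemmata

**Lemma B.1.** Let $\Sigma\succeq0$ have trace at most $1$, and let $\tilde\Sigma$ be symmetric with $\|\tilde\Sigma-\Sigma\|_{\rm op}\le e$. Every unit vector $u$ orthogonal to the top $r$ eigenvectors of $\tilde\Sigma$ satisfies $u^\top\Sigma u\le1/r+2e$.

*Proof.* The $(r+1)$-st eigenvalue of $\Sigma$ is at most $1/r$. By Weyl's inequality, $u^\top\tilde\Sigma u\le1/r+e$. ∎

**Lemma B.2.** Random vectors $X,X'$ satisfy $|\mathbb E\,X\otimes X'|^2\le\|\mathbb E\,XX^\top\|_{\rm op}\,\mathbb E|X'|^2$.

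*Proof.* For each coordinate $b$, Cauchy–Schwarz gives
$$|\mathbb E\,XX'_b|=\sup_{|u|=1}\mathbb E\,\langle X,u\rangle X'_b\le\|\mathbb E\,XX^\top\|_{\rm op}^{1/2}\|X'_b\|_2 .$$
Square and sum over $b$. ∎

The next rounding step is that of Altschuler et al. (2017).

**Lemma B.3.** Suppose the row sums and the column sums of a nonnegative matrix $\hat\pi$ are each within $e$, in $\ell_1$, of prescribed probability vectors. Then these vectors have a coupling bounded entrywise by $\hat\pi$ plus a nonnegative matrix of mass at most $3e$.

*Proof.* Scale down the rows that exceed their targets, and then the columns. The mass was at least $1-e$, and at most $2e$ is removed. Add the normalized product of the row deficits and the column deficits. ∎

## C Deferred proofs

### C.1 Proof of Lemma 4.1

Put $\phi=\bar v/\sqrt2$, so that $|\phi|\le1$. We construct $V_0=\mathbb R$ and subspaces $V_j\subseteq V_{j-1}\otimes\mathbb R^{D+1}$ of dimension at most $r$. Let $P_j$ be the orthogonal projection onto $V_j$.

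Given $V_{j-1}$, put
$$f_j=(P_{j-1}\phi^{\otimes(j-1)})\otimes\phi,\qquad\Sigma_j=\mathbb E\,f_jf_j^\top .$$
The trace of $\Sigma_j$ is at most $1$. In an orthonormal basis of $V_{j-1}\otimes\mathbb R^{D+1}$, its $(T,T')$ entry is $2^{-j}\langle T\otimes T',\mathbb E\,\bar v^{\otimes2j}\rangle$, which takes one tensor query. This space has dimension at most $r(D+1)\le r^2$. So we obtain a symmetric estimate of $\Sigma_j$ with operator-norm error at most $1/r$.

Let $V_j$ be spanned by the top $r$ eigenvectors of the estimate, or by all of them if there are fewer. Since $P_j=P_j(P_{j-1}\otimes I)$, we have $P_jf_j=P_j\phi^{\otimes j}$. By Lemma B.1, the residual $e_j=f_j-P_jf_j$ satisfies $\|\mathbb E\,e_je_j^\top\|_{\rm op}\le3/r$. Telescoping gives
$$\phi^{\otimes q}-P_q\phi^{\otimes q}=\sum_{j=1}^qe_j\otimes\phi^{\otimes(q-j)} .$$
Lemma B.2 now yields
$$|\Psi-P_q\Psi|\le2^{q/2}q\sqrt{3/r}\le\theta/2 .$$
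Query the at most $r$ coordinates of $P_q\Psi$ to obtain $\tilde\Psi\in V_q$. This adds an error of at most $\sqrt r\,r^{-3}\le\theta/2$.

We store the basis of each $V_j$ by its coordinates in the basis of $V_{j-1}\otimes\mathbb R^{D+1}$. The identity $P_j=P_j(P_{j-1}\otimes I)$ lets us project any tensor product of vectors or matrices one factor at a time, in time $r^{O(1)}$. This evaluates both the query tensors and the stated contractions. ∎

### C.2 Proof of Lemma 4.2

For uniform $s$, orthonormality of the characters gives
$$\mathbb E_sL_s(v)=1,\qquad\mathbb E_s[L_s(v)s]=v,\qquad\mathbb E_sL_s(v)^2\le3.\tag{2}$$
Under $\pi$ and given $v$, the rows $s_1,\dots,s_t$ are therefore independent with mean $v$. By Cauchy–Schwarz and Hoeffding's inequality,
$$\Pr_\pi\big[|\langle s_a,u\rangle|>y\mid v\big]\le\sqrt6\,e^{-y^2/4}.$$
So these variables are subgaussian with an absolute constant. Their average $\hat v=\frac1t\sum_as_a$ thus satisfies
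$$\|\langle v-\hat v,u\rangle\|_h\lesssim\sqrt{h/t}=\gamma .$$

Now $Y(S)=\mathbb E_\pi[v\mid S]$, and $\hat v$ is a function of $S$. Hence
$$v-Y(S)=(v-\hat v)-\mathbb E_\pi[v-\hat v\mid S].$$
Conditional expectation contracts $L^h$, so we lose at most a factor of two. ∎

### C.3 Proof of Theorem 4.3

Take $\eta=r^{-3}\le\theta$, with $r$ as in Lemma 4.1. The bounds on queries and atoms are immediate.

Call a coupling $(v,y)$ *flat* if $\|\langle v-y,u\rangle\|_h\lesssim\gamma$ for every unit vector $u$. Gluing a bounded number of flat couplings gives a flat coupling. We build one between $\lambda$ and the output, and then deduce the coreset property.

**(Projection)** Let $P_V$ be the projection onto $V$. By Lemma B.1,
$$\mathbb E\langle v-P_Vv,u\rangle^h\le\mathbb E\langle v-P_Vv,u\rangle^2\le3\theta\le\gamma^h .$$
So $(v,P_Vv)$ is flat. Tensor queries in $(\mathbb R\oplus V)^{\otimes j}$ have the same answers for $\lambda$ and for its projection. In the next step, $v$ and $\lambda$ refer to the projection.

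**(Sampling)** Let $e(S)=|\tilde\Phi(S)-\Phi(S)|$. The nonzero entries of $A(s_1)\otimes\dots\otimes A(s_t)$ are distinct characters of $S$. Hence, for uniform $S$,
$$\mathbb E\,e(S)^2\le|\tilde\Psi-\Psi|^2\le\theta^2 .$$

Let $\hat\pi$ give the pair $(v,l)$ mass $\lambda(\{v\})L_{S_l}(v)/M$. Define
$$E_1=\mathbb E_v\Big|\frac1M\sum_lL_{S_l}(v)-1\Big|,\qquad E_2=\frac1M\sum_le(S_l),$$
$$E_3=2^{-h}\Big|\int(v-Y(S_l))^{\otimes h}\,d\hat\pi-\int(v-Y(S))^{\otimes h}\,d\pi\Big| .$$
We have $\mathbb EE_2\le\theta$. Both $E_1$ and $E_3$ measure the deviation of an average of $M$ independent terms from its mean. By (2) and $|v-Y|\le2$, each term has second moment at most $3^t$. So $\mathbb EE_1$ and $\mathbb EE_3$ are at most $\sqrt{3^t/M}\le\theta$. By Markov's inequality, with probability at least $1-\xi$,
$$E_*:=E_1+E_2+E_3\le3(\gamma/2)^h\le1/2 .$$

Assume this event. The first marginal of $\hat\pi$ is within $E_1$ of $\lambda$ in $\ell_1$. The second is $(\Phi_0(S_l)/M)_l$. It is within $E_2$ of $(\max(\tilde\Phi_0(S_l),0)/M)_l$, whose total mass is within $E_1+E_2$ of one. So the second marginal is within $2E_*$ of the weights of line 5.

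Lemma B.3 gives a coupling of $\lambda$ with these weights. By Lemma 4.2 and the definition of $E_3$, it satisfies, for all unit $u$ at once,
$$\mathbb E\langle v-Y(S_l),u\rangle^h\le O(\gamma)^h+2^h(E_3+6E_*)\le O(\gamma)^h .$$

When $\tilde\Phi_0(S_l)>0$, we also have
$$\tilde\Phi_0(S_l)\,|y_l-Y(S_l)|\le|\tilde\Phi_1(S_l)-\tilde\Phi_0(S_l)Y(S_l)|\le2e(S_l).$$
Therefore $\mathbb E|y_l-Y(S_l)|^h\le2^{h-1}\cdot4E_2\le6\gamma^h$. Thus $(v,y_l)$ is flat.

**(Restoring length)** Khintchine's inequality gives $\|\langle\sigma,u\rangle\|_h\le\sqrt{h/t}=\gamma$ for $|u|\le1$. So line 6 also defines a flat coupling. Gluing, we obtain a flat coupling $(v,y')$ of the original $\lambda$ and the output, with $1-4\gamma\le|v|\le1=|y'|$.

**(Distances)** Fix $Z$ with at most $k$ points. Let $e$ be the maximum of $|\langle v-y',z/|z|\rangle|$ over nonzero $z\in Z$, or $0$ if there is none. By flatness,
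$$\|e\|_p\le\|e\|_h\lesssim k^{1/h}\gamma\le2\gamma .$$

For $z\in Z$, put $a=|v-z|$ and $a'=|y'-z|$. Since $|z|\le1+a$,
$$|a-a'|(a+a')=\big||v|^2-1-2\langle v-y',z\rangle\big|\le8\gamma+2e+2ea .$$
If $|a-a'|>2e$, it follows that
$$(|a-a'|-2e)^2\le(|a-a'|-2e)(a+a')\le8\gamma+2e .$$
In all cases, $d_Z(v,y')\le2e+\sqrt{8\gamma+2e}$. Its $L^p$ norm is $O(\sqrt\gamma)$. ∎

### C.4 Proof of Lemma 5.1

(1) A near cube of level $\ell$ has volume $(2^{-\ell}/\sqrt{d'})^{d'}$. It lies in one of $k$ balls of radius $2^{1-\ell}/\gamma$. The unit ball has volume at most $(2\pi e/d')^{d'/2}$, so each level has at most $k(9/\gamma)^{d'}$ near cubes. A group consists of near cubes or of children of near cubes, which gives the bound. The server can list them by searching the grid outward from each $\Pi_ic$.

(2) For a user in the shell $(c,\ell,m)$,
$$(m-1)2^{-\ell}\le\mathrm{dist}(\Pi_ix_i,\Pi_iC)\le|\Pi_i(x_i-c)|\le(m+1)2^{-\ell}.$$
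The first term is at least $\rho/2$, the second is at most $\Delta_iR_i$, and the last equals $\rho/(1+\gamma)$. This gives all the upper bounds. For a good user,
$$|x_i-c|\ge\frac{m-1}{(m+1)(1+\gamma)^2}\,\rho\ge(1-4\gamma)\rho .$$

(3) In a core, $|\Pi_i(x_i-c)|\le2^{-\ell_{\max}}(1/\gamma+1)\le1/n$. For a lost user, $\Delta_iR_i\ge\mathrm{dist}(\Pi_ix_i,\Pi_iC)>1/\gamma$. Since $R_i\le2$, this forces $\Delta_i>5$.

(4) For a fixed unit vector $u$, the variable $d'|\Pi_iu|^2$ is chi-squared with $d'$ degrees of freedom. Put $X=\max(|\Pi_iu|,|\Pi_iu|^{-1})$. Then $\Pr[X>1+\gamma]\le2e^{-\Omega(\gamma^2d')}$, and $\mathbb EX^{4p}\lesssim_p1$ for $d'\ge8p$. Apply Cauchy–Schwarz and sum over the at most $k$ nonzero vectors $x_i-c$. ∎

### C.5 Proof of Lemma 5.2

**(Estimator)** For a tensor query $T$ of order $j$, use reports of order $j$ with the level and radius of $P$. Let
$$\mathcal Z=\Big\{\zeta\in\mathbb Z^j:\sum_a|\zeta_a|\le\Lambda\Big\}.$$
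This set has at most $2^j\binom{\Lambda+j}{j}\le2^{2J+\Lambda}$ elements. With the random choices of user $i$'s report, define for $\zeta\in\mathbb Z^j$
$$I_{i,\zeta}=\operatorname{Re}\sum_{A\in\mathcal A_{i,P}}\omega_i\,e^{-\mathrm i\langle\vartheta,(A,\,z(c)+\zeta)\rangle},\qquad F_{i,\zeta}=\Big\langle T,\bigotimes_{a=1}^j(1,\zeta_ag_a)\Big\rangle .$$
The server answers $\frac1n\sum_iX_i$, where $X_i=\sum_{\zeta\in\mathcal Z}I_{i,\zeta}F_{i,\zeta}$.

**(Variance)** We have $|I_{i,\zeta}|\le B_1:=2Bk(18/\gamma)^{d'}$. For fixed $\zeta$, the vectors $(1,\zeta_ag_a)$ are independent, with second-moment matrices at most $4^{|\zeta_a|}I$. Hence $\|F_{i,\zeta}\|_2\le2^\Lambda$ on $\mathcal Z$, and
$$\sum_{\zeta\in\mathcal Z}\|F_{i,\zeta}\|_2\le H.\tag{3}$$
The $X_i$ are independent and $\|X_i\|_2\le B_1H$. By Chebyshev's inequality, the answer is within $10B_1H\sqrt{Q/n}$ of its mean, except with probability $1/(100Q)$.

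**(Bias)** Put $\zeta^i=z(x_i)-z(c)$. Line 4 of Algorithm 2 is unbiased, and distinct characters of $\vartheta$ are orthonormal. Therefore
$$\mathbb E[I_{i,\zeta}\mid g_1,\dots,g_j,U]=\mathbf 1\{i\in P,\ \zeta^i=\zeta\},$$
and so
$$\mathbb EX_i=\mathbf 1\{i\in P\}\,\mathbb E\big[F_{i,\zeta^i}\mathbf 1\{\zeta^i\in\mathcal Z\}\big].$$
By (3), this is at most $H$ in absolute value. Bad users thus contribute at most $Hb_P$ to the mean of the answer.

Now let $i\in P$ be good, so that $|v_i|\le1$. The pairs $(\zeta_a^i,g_a)$ are independent over $a$, and
$$\mathbb E[\zeta_a^i\mid g_a]=\langle g_a,v_i\rangle,\qquad|\zeta_a^i-\langle g_a,v_i\rangle|\le1 .$$
The first identity gives $\mathbb E(1,\zeta^i_ag_a)=\bar v_i$, and hence $\mathbb EF_{i,\zeta^i}=\langle T,\bar v_i^{\otimes j}\rangle$.

The second gives $\|\zeta_a^i\langle g_a,u\rangle\|_2\le(\sqrt3+1)|u|$. So $(1,\zeta_a^ig_a)$ has second-moment matrix at most $9I$, and $\|F_{i,\zeta^i}\|_2\le3^j$. It also gives $\mathbb Ee^{|\zeta_a^i|}\le2e^{3/2}\le9$, so $\Pr[\zeta^i\notin\mathcal Z]\le9^je^{-\Lambda}$.

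By Cauchy–Schwarz, restricting to $\mathcal Z$ changes the mean of $F_{i,\zeta^i}$ by at most $9^Je^{-\Lambda/2}\le\eta'$. The total bias is therefore at most $\eta'a_P+Hb_P$.

**(Counts)** Take $j=0$ and $T=1$. The radius then plays no role, so cores are covered as well. We have $\mathbb EX_i=\mathbf 1\{i\in P\}$ for every user, which gives an unbiased estimate of $n_P$.

**(Matrix queries)** Take $j=2$ and replace $F_{i,\zeta}$ by $\zeta_1\zeta_2\,g_1g_2^\top$. For unit vectors $u,u'$, the scalar $u^\top X_iu'$ is the estimator above for $T=(0,u)\otimes(0,u')$. So the same bias bound holds in operator norm.

Moreover, $|u^\top X_iu'|\le B_1H|\langle g_1,u\rangle\langle g_2,u'\rangle|$, which has subexponential norm $O(B_1H)$. Apply Bernstein's inequality and a union bound over the at most $9^{2d}$ pairs from a $1/4$-net of the sphere (Vershynin, 2018, Sections 2.8 and 4.4). Except with probability $1/(100Q)$, the operator-norm deviation is
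$$\lesssim B_1H\left(\sqrt{\frac{d+\log Q}{n}}+\frac{d+\log Q}{n}\right).$$
Symmetrizing the answer does not increase its error. Since $d\le n$, every deviation above is at most $\tau=\mathrm{poly}(K)\sqrt{d/n}/\varepsilon$. ∎

### C.6 Proof of Proposition 5.3

Put
$$\mathsf{Bad}=\frac1n\sum_{i\text{ bad}}\Delta_i^{2p}(R_i+1/n)^p .$$
By (1) and Markov's inequality, except with probability $1/(100N)$,
$$\mathsf{Bad}\le\frac{\eta'}{H}\,\gamma^p(R+1/n)^p.\tag{4}$$
A phase makes at most $Q_0\le Q/N$ queries. So all its answers satisfy Lemma 5.2, except with probability $1/(100N)$.

Call a shell *heavy* if $Hb_P+\tau\le\eta'a_P$, and *light* otherwise. The server need not know which shells are heavy. For a heavy shell, $|\tilde n_P-a_P|\le\eta'a_P$, and exact answers have magnitude at most $2^{J/2}$. After division by $\tilde n_P$, each answer therefore has error at most
$$\frac{(2+2^{J/2})\eta'}{1-\eta'}\le\eta .$$
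By Lemma 5.1(2), Theorem 4.3 applies. It succeeds on all heavy shells, except with probability $1/(100N)$. Assume that none of these three failures occurs.

Let $n_0$ be the fraction of lost users, and put
$$\mu''=n_0\delta_0+\sum_Pn_P\mu'_P .$$
Fix $Z$ with at most $k$ points. We couple $\mu$ with $\mu''$ by sending the users of each group $P$ to $\mu'_P$, and lost users to the origin. The contributions to $W_p^Z(\mu,\mu'')^p$ are as follows.

- *Good users in heavy shells.* Theorem 4.3, rescaled, bounds their contribution by $O_p(\gamma^{p/2})\sum_Pa_P\rho_P^p$. This is $O_p(\gamma^{p/2}R^p)$, since $\rho_P\le3R_i$ for every good $i\in P$.
- *Good users in light shells.* Each moves by at most $2\rho_P$, and $a_P\le(Hb_P+\tau)/\eta'$. Lemma 5.1(2) gives $\sum_Pb_P\rho_P^p\le2^p\,\mathsf{Bad}$. So they contribute $O_p\big((H\,\mathsf{Bad}+G\gamma^{-p}\tau)/\eta'\big)$.
- *Good users in cores.* They contribute at most $(2/n)^p$.
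- *Bad users, including lost ones.* By Lemma 5.1(2) and (3), each moves by at most $4\Delta_i^2(R_i+1/n)$. They contribute at most $4^p\,\mathsf{Bad}$.

It remains to compare $\mu''$ with $\mu'$. Their mixture weights differ by at most $2(G\tau+n_0)$ in $\ell_1$, and both measures are supported within distance $3/\gamma$ of the origin. Lemma 5.1(3) gives $n_0\le\gamma^p\,\mathsf{Bad}$. Hence
$$W_p^p(\mu'',\mu')\lesssim_p G\gamma^{-p}\tau+\mathsf{Bad}.$$

Combining these bounds with (4) and the triangle inequality,
$$W_p^Z(\mu,\mu')^p\lesssim_p\gamma^{p/2}R^p+\frac{G\tau}{\gamma^p\eta'}+n^{-p}.$$
The last two terms are at most $\mathrm{poly}(K)\sqrt{d/n}/\varepsilon$. None of the three events depends on $Z$. ∎

### C.7 Proof of Theorem 5.4

**(Privacy)** A message consists of random choices whose law does not depend on $x_i$, together with $2Q$ signs. Given those choices, the signs are independent. Changing $x_i$ changes the probability of each sign by a factor of at most $(B+1)/(B-1)\le e^{4/B}$. The total factor is at most $e^{8Q/B}=e^\varepsilon$. Each user draws all her randomness herself, and no report depends on $C$.

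**(Runtime)** There are $\mathrm{poly}(K)$ queries, each taking time $\mathrm{poly}(K)\,nd^2$. The remaining work takes time $\mathrm{poly}(K)\,d^3$, and $d\le n$.

**(Utility)** Choose $\gamma$ with $c_p\sqrt\gamma\le\alpha/(4w_0)$. With probability at least $0.97$, Proposition 5.3 holds in every phase. Write $E=c_p\sqrt\gamma R+\Gamma_0^{1/p}$. By Proposition 3.1, the next reference set satisfies
$$R_{\rm new}\le w_0(\mathsf{OPT}^{1/p}+E)+E\le R/2+w_0\mathsf{OPT}^{1/p}+2w_0\Gamma_0^{1/p}.$$
Initially $R\le1$. So the last phase starts with
$$R\le1/n+2w_0\mathsf{OPT}^{1/p}+4w_0\Gamma_0^{1/p}.$$
Its coreset has error at most $\alpha\,\mathsf{OPT}^{1/p}+2\Gamma_0^{1/p}+1/n$, as required. ∎

### C.8 Proof of Theorem 5.5

Run an odd number $T=O(\log(2/\xi))$ of independent copies of Theorem 5.4 in parallel, with accuracy $\alpha'$ and privacy $\varepsilon/T$. By composition, the protocol is $\varepsilon$-locally private. With probability at least $1-\xi$, a majority of the outputs $\mu'_1,\dots,\mu'_T$ are $E$-coresets, where
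$$E=\alpha'\,\mathsf{OPT}^{1/p}+(T\Gamma)^{1/p}.$$

Run the non-private algorithm on each $\mu'_j$ to obtain $\nu_j$. If $\mu'_j$ is an $E$-coreset, Proposition 3.1 gives
$$W_p(\mu,\nu_j)\le w^{1/p}(\mathsf{OPT}_{\mathcal W}^{1/p}+E)+E .$$

For every feasible $\nu$, the median of $W_p(\mu'_1,\nu),\dots,W_p(\mu'_T,\nu)$ is within $E$ of $W_p(\mu,\nu)$. It can be computed by linear programming. Select the $\nu_j$ with the smallest median and project its atoms onto $\mathbb B$. Since $\mathsf{OPT}\le\mathsf{OPT}_{\mathcal W}$, the result $\nu$ satisfies
$$W_p(\mu,\nu)\le w^{1/p}\big((1+4\alpha')\,\mathsf{OPT}_{\mathcal W}^{1/p}+4(T\Gamma)^{1/p}\big).$$

Finally, apply the inequality
$$(a+b)^p\le(1+\alpha')^{p-1}a^p+(1+1/\alpha')^{p-1}b^p,$$
with $\alpha'$ a sufficiently small constant multiple of $\alpha/p$. ∎

### C.9 Proof of Proposition 5.6

By the Gilbert–Varshamov bound, there is a set $\mathcal V$ of $2^{\Omega(d)}$ unit vectors at pairwise distance at least $1$. Draw $z\in\mathcal V$ uniformly. Independently give each user the point $z$ with probability $\theta=\min(1,c\sqrt{d/n}/\varepsilon)$, and the origin otherwise. Here $c$ is a small absolute constant.

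Then $\mathsf{OPT}=0$. For large $d$, at least a $\theta/2$ fraction of the users hold $z$ with probability $0.99$. Suppose $\Gamma<3^{-p}\theta/2$. Then a successful output has a center within $1/3$ of $z$. Rounding a random one of its two centers to $\mathcal V$ recovers $z$ with probability at least $0.4$.

On the other hand, condition on any shared randomness. Given $z$, a user's message has law $\theta\mathcal R(z)+(1-\theta)\mathcal R(0)$. Its chi-squared divergence from $\mathcal R(0)$ is at most $\theta^2(e^\varepsilon-1)^2\le4\theta^2\varepsilon^2$. So the mutual information between $z$ and all messages is at most $4n\theta^2\varepsilon^2\le4c^2d$. For small $c$ and large $d$, this contradicts Fano's inequality. ∎
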